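\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathtools,enumitem}
\usepackage[margin=0.9in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{result}{Main Result}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathbb K}
\newcommand{\mc}{\mathcal}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\SL}{SL}

\title[Ranks and Quantum Codes in Gapped Chains]{Nearly Maximal Ranks and Nearly Optimal Quantum Codes in Gapped Chains of Large Local Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

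\begin{document}

\begin{abstract}
For fixed mode size $n$, the unique ground state of a gapped nearest neighbor Hamiltonian on $(\C^n)^{\otimes d}$ is free of the curse of dimensionality. We show that for large $n$ it can be almost incompressible. For every $d\geq4$ and $\delta\in(0,1)$ we construct a frustration-free chain of two-site projections, with gap at least $1-\delta$ and $\log n$ polynomial in $d$ and $1/\delta$, whose unique ground state cannot be approximated to accuracy $\varepsilon<1$ by any tree tensor network with fewer than $(1-\varepsilon^2)^dn^{(1-\delta)d}$ entries. For these chains, the known operator norm factorization of the ground state projection fails in the trace norm. The same construction gives gapped chains whose ground space exactly corrects the erasure of any $e\leq d/2$ sites and has dimension at least $n^{(1-\delta)(d-2e)}$. This is the quantum Singleton bound, up to the factor $1-\delta$ in the exponent. The mode size grows with $d$, and we make no claim about stability under perturbations.
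\end{abstract}

\maketitle

\section{Introduction}
A tensor $\psi\in(\C^n)^{\otimes d}$ has $n^d$ entries. The purpose of tensor product approximation is to replace the exponent $d$ by a much smaller one, see \cite{Hackbusch}. This cannot be done for a random tensor, so the basic question is which properties of a problem make it possible.

For eigenvalue problems the usual answer is \emph{locality and a spectral gap}. Let $\psi_0$ be the unique ground state of
\begin{equation}\label{eq:ham}
H=\sum_{j=1}^{d-1}\Phi_{j,j+1},\qquad\norm{\Phi_{j,j+1}}\leq1,
\end{equation}
where $\Phi_{j,j+1}$ acts on the sites $j$ and $j+1$, and let the gap be bounded from below. If the mode size $n$ is fixed, the area law of Hastings \cite{Hastings} shows that $\psi_0$ has good low-rank approximations.

For a discretized differential equation, however, $n$ is as large as the accuracy demands. One would therefore like the gap to control the \emph{exponent} of $n$, whatever $n$ is. Ali \cite{Ali} obtained a statement of this kind for the ground state projection $P_0$, on arbitrary separable site spaces. At every cut $j$,
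\begin{equation}\label{eq:blr}
\norm{P_0-BLR}\leq C\exp(-cl),
\end{equation}
where $L$ and $R$ act on the two sides of the cut and $B$ acts on the sites $j-l,\ldots,j+l$. The constants do not depend on $d$ or $n$. Thus, in the operator norm, only $O(\log(1/\varepsilon))$ sites contribute to the rank of $P_0$. As noted in \cite{Ali}, this does not yet give approximability of $\psi_0$, which would follow from \eqref{eq:blr} in the trace norm.

The \textbf{contribution} of this paper is to show that no such improvement exists. Once $n$ is large, locality and a gap do not lower the exponent $d$ by any fixed fraction. If the ground state is degenerate, the ground space can moreover be a quantum error-correcting code with nearly the best parameters that any subspace of $(\C^n)^{\otimes d}$ can have.

\subsection{Tensor Networks and Hierarchical Ranks}
For $\alpha\subset\{1,\ldots,d\}$, regard $\psi$ as a matrix whose rows are indexed by the sites in $\alpha$ and whose columns are indexed by the sites in $\alpha^c$. We write $r_\alpha(\psi)$ for its rank and $\sigma_\alpha(\psi)$ for its largest singular value. Always
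\[
r_\alpha(\psi)\leq n^{\mu(\alpha)},\qquad\mu(\alpha):=\min\{\#\alpha,\#\alpha^c\}.
\]
If $\norm\psi=1$, the optimality of the truncated singular value decomposition gives
\begin{equation}\label{eq:svd}
\norm{\psi-\varphi}^2\geq1-r_\alpha(\varphi)\,\sigma_\alpha(\psi)^2\qquad\text{for every }\varphi.
\end{equation}

A \emph{tree tensor network} consists of tensors, called cores, placed at the vertices of a tree and contracted along its edges. It has $d$ further free edges, one for each site. If an edge separates $\alpha$ from $\alpha^c$, its dimension is at least $r_\alpha(\varphi)$, where $\varphi$ is the represented tensor. Tensor trains in any ordering of the sites, the Tucker format and the hierarchical Tucker format are special cases.

\subsection{Contribution}
\subsubsection*{Previous Work}
The known upper bounds for ground states depend on $n$. At constant gap, Arad, Kitaev, Landau and Vazirani \cite{AKLV} bound the entanglement entropy across a cut by $O(\log^3n)$, up to logarithmic factors. The rank bounds derived from their method for linear systems \cite{GMSU} also require a bound on $n$. See \cite{KU} for related estimates, and \cite{DFC} for the short-range entanglement of gapped spin chains.

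The closest lower bound is due to Aharonov, Harrow, Landau, Nagaj, Szegedy and Vazirani \cite{AHLNSV}. Using quantum expanders, they construct a gapped chain of four sites, of dimensions $n,3,3,n$, whose ground state has rank $n$ across the middle cut. Hence ranks cannot be bounded independently of $n$. In that example the exponent of $n$ is one and the entangled sites are a bounded distance apart, so it is compatible with \eqref{eq:blr} in the trace norm. Chains of fixed mode size can have entropy linear in $d$, but then the gap closes \cite{GH,ABHHT}.

For codes, Bravyi and Terhal \cite{BT} and Bravyi, Poulin and Terhal \cite{BPT} showed that commuting local constraints limit the distance. On a chain their argument gives a constant bound for every $n$. Bounds of this kind extend to codes with local recovery maps \cite{FHKK}, and to ground spaces given by injective matrix product states of constant bond dimension \cite{GKST}. Non-commuting constraints were used in \cite{BCNY} to build approximate codes of almost linear distance, with an inverse polynomial gap and without a one-dimensional geometry.

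Our tools come from group theory. The deduction of a spectral gap from angles between subgroups goes back to Dymara and Januszkiewicz \cite{DJ}, and was developed by Ershov and Jaikin-Zapirain \cite{EJ} and by Kassabov \cite{Kassabov}. The group we use is a bordered version of the one behind the high-dimensional expanders of Kaufman and Oppenheim \cite{KO}. The idea of certifying a large entangled state by a few product unitaries is that of \cite{AHLNSV}. The underlying codes are the polynomial codes of \cite{ABO}.

\subsubsection*{This Work}
\begin{enumerate}[label=(\roman*)]
\item For a suitable group acting by product unitaries on $d$ sites, we turn the invariant subspace into the ground space of a gapped nearest neighbor chain. Error correction and bounds on singular values are preserved. The factor by which the mode size increases does not depend on the representation.
\item We obtain gapped ground states, with $\log n=O(d^2\log d)$ for fixed $\delta$, whose ranks are nearly maximal across all bipartitions at once. This answers the trace norm question of \cite{Ali} in the negative.
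\item We obtain exact quantum codes of linear distance and constant rate as ground spaces of uniformly gapped chains, again with $\log n=O(d^2\log d)$. To our knowledge, no uniformly gapped chains with ground spaces of unbounded distance were known, for any mode size.
\end{enumerate}

\subsection*{Outline}
Section~\ref{sec:result} contains the main result and its consequences. Section~\ref{sec:proof} gives the construction, as a sequence of lemmas ending in Theorem~\ref{thm:main}. The lemmas are proved in Appendix~\ref{app}.

\section{Main Result and Discussion}\label{sec:result}
An operator on $(\C^n)^{\otimes d}$ is \emph{supported on} $\alpha$ if it has the form $O_\alpha\otimes I_{\alpha^c}$. Our interactions $\Phi_{j,j+1}$ will be orthogonal projections supported on $\{j,j+1\}$. The Hamiltonian \eqref{eq:ham} is then called \emph{frustration-free} if $\ker H\neq0$. In this case the gap is the smallest positive eigenvalue, and $P_0$ denotes the orthogonal projection onto $\ker H$.

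The idea of the construction is the following. Each site carries a large register, together with a label that gives partial information about an element $x$ of a finite group $Q$. The interaction on a bond checks that two labels are compatible. It also asks for invariance under a few moves, each of which changes $x$ and applies unitaries to the two registers. A long sequence of moves may bring $x$ back to its starting point while applying a nontrivial product unitary to all $d$ registers. Ground states must be invariant under these unitaries, and we arrange that they include the stabilizers of a code. The length of the sequences does not enter the gap, because moves on adjacent bonds define almost commuting projections.

\subsection{Main Result}
\begin{result}[Theorem~\ref{thm:main}]
Let $d\geq4$ and $0<\delta<1$, and let $e\geq1$ and $k\geq0$ be integers with $2e+k\leq d$. Then there exist $n$ and orthogonal projections $\Phi_{j,j+1}$ on $(\C^n)^{\otimes d}$, supported on $\{j,j+1\}$, with the following properties.
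\begin{enumerate}[label=(\roman*)]
\item $H$ is frustration-free with gap at least $1-\delta$, and so is the sum of the terms inside any interval. Moreover, $\norm{[\Phi_{j-1,j},\Phi_{j,j+1}]}\leq\delta$.
\item $\rank P_0\geq n^{(1-\delta)k}$, and $\rank P_0=1$ if $k=0$.
\item If $O$ is supported on any set of at most $e$ sites, then $P_0OP_0$ is a multiple of $P_0$.
\item Every normalized ground state $\psi_0$ satisfies
\[
\sigma_\alpha(\psi_0)^2\leq n^{-(1-\delta)\#\alpha}\qquad\text{whenever }\#\alpha\leq e.
\]
\end{enumerate}
One can take $\log n\leq C\delta^{-3}d^4\log(d/\delta)$ with an absolute constant $C$, and $d^4$ can be replaced by $d^2$ if $k=0$ or $k\geq d/2$. Alternatively, $n$ can be taken larger than any given number.
\end{result}

\subsection{Implications}
\subsubsection{Hierarchical Ranks}\label{sec:ranks}
Take $k=0$ and $e=\lfloor d/2\rfloor$. The ground state $\psi_0$ is unique. If $\norm{\psi_0-\varphi}\leq\varepsilon<1$, then (iv) and \eqref{eq:svd} give
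\begin{equation}\label{eq:ranks}
r_\alpha(\varphi)\geq(1-\varepsilon^2)\,n^{(1-\delta)\mu(\alpha)}\qquad\text{for every }\alpha.
\end{equation}
Suppose $\varphi$ is represented by a tree tensor network. Direct each inner edge towards the side containing more than $d/2$ sites, if there is such a side. Since the tree is finite, some core has no outgoing edge. The edges at this core split the sites into at most $d$ nonempty sets, each of size at most $d/2$. Multiplying the bounds \eqref{eq:ranks} for these sets, we find that this core alone has at least
\[
(1-\varepsilon^2)^d\,n^{(1-\delta)d}
\]
entries. The full tensor has $n^d$.

\subsubsection{The Trace Norm}
The same Hamiltonian satisfies the assumptions of \cite{Ali}, with vanishing one-site terms and interaction strength one. Let $L$, $R$ and $B$ be arbitrary operators supported on $\{1,\ldots,j\}$, $\{j+1,\ldots,d\}$ and $\{j-l,\ldots,j+l\}$. Across the cut $j$, the product $BLR$ is a sum of at most $n^{2l}$ elementary tensors. As a unit vector in the tensor product of the two Hilbert--Schmidt spaces, $P_0$ has largest singular value $\sigma_{\{1,\ldots,j\}}(\psi_0)^2$. Hence \eqref{eq:svd} gives
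\[
\norm{P_0-BLR}_{\mathrm{tr}}^2\geq\norm{P_0-BLR}_{\mathrm{HS}}^2\geq1-n^{2l-2(1-\delta)\min\{j,d-j\}}.
\]
For $l\leq(1-2\delta)\min\{j,d-j\}$ and large $n$, the right-hand side is close to one. So even when $B$ covers most of the chain, $BLR$ is hardly better than the zero operator. In these norms \eqref{eq:blr} fails, with any rate of decay that depends only on the gap and the interaction strength.

\subsubsection{Degenerate Ground States}
Property (iii) is the Knill--Laflamme condition \cite{KL}. It says that the ground states cannot be distinguished on any $e$ sites, or equivalently that $\ker H$ is a code of distance at least $e+1$. By the quantum Singleton bound \cite{KL,Rains}, such a subspace has dimension at most $n^{d-2e}$. For $k=d-2e$, property (ii) attains this exponent up to the factor $1-\delta$. For example, $e=\lfloor d/4\rfloor$ and $\delta=1/2$ give gap at least $1/2$, distance greater than $d/4$ and rate at least $1/4$.

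The commutators in (i) cannot be made zero. Suppose the $\Phi_{j,j+1}$ commute. Then, as in \cite{BPT}, $P_0OO'P_0=P_0OP_0O'P_0$ whenever no bond meets the supports of both $O$ and $O'$. So (iii) for $e=1$ extends to the set of even sites and to the set of odd sites, and the no-cloning theorem forces $\rank P_0=1$. Commuting chains thus have distance one, while arbitrarily small commutators allow distance about $d/2$.

\subsubsection{Infinite-Dimensional Sites}
The chains of Section~\ref{sec:ranks} can be combined into a single translation invariant model. For each $d\geq4$ choose such a chain, with $\delta=1/2$ and site spaces $\mc H_j^{(d)}$, and put $\mc H=\bigoplus_{d,j}\mc H_j^{(d)}$. Let $G$ equal $I-\Phi^{(d)}_{j,j+1}$ on $\mc H_j^{(d)}\otimes\mc H_{j+1}^{(d)}$, and zero on the other summands of $\mc H\otimes\mc H$. Let $S$ equal $-1$ on each $\mc H_1^{(d)}$, $+1$ on each $\mc H_d^{(d)}$, and zero elsewhere. For $\Phi=I-G+S\otimes I-I\otimes S$,
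\[
2+\sum_{j=1}^{d-1}\Phi_{j,j+1}=\sum_{j=1}^{d-1}(I-G_{j,j+1})+(I+S_1)+(I-S_d).
\]
All terms on the right are nonnegative and preserve the summands of $\mc H^{\otimes d}$. On every summand other than $\mc H_1^{(d)}\otimes\cdots\otimes\mc H_d^{(d)}$, one of them is at least one. Thus one bounded interaction has, for every $d\geq4$, gap at least $1/2$ and a unique ground state satisfying \eqref{eq:ranks}, where $n$ may grow with $d$ as fast as we please.

One can also include a Laplacian. For a chain of Section~\ref{sec:ranks}, identify $\C^n$ with the span of the first $n$ Neumann eigenfunctions in $L^2(0,\ell)$. Extend $I-\Phi_{j,j+1}$ by zero to an integral operator $G_j$, and consider $-\Delta-\sum_jG_j$ on $L^2((0,\ell)^d)$. On the orthogonal complement of $(\C^n)^{\otimes d}$ this operator is at least $-(d-2)$. On $(\C^n)^{\otimes d}$ it tends to $H-(d-1)$ as $\ell\to\infty$. For large $\ell$, its gap is therefore at least $1-2\delta$ and its ground state is arbitrarily close to $\psi_0$.

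\subsubsection{Restrictions}
The growth of $n$ is unavoidable in Section~\ref{sec:ranks}. There the entropy across the middle cut is at least $(1-\delta)\lfloor d/2\rfloor\log n$. For fixed $\delta$, the bound of \cite{AKLV} then forces $\log n\geq d^{1/2-o(1)}$. We do not know the optimal power of $d$.

Our interactions are general projections, and we prove nothing about multiplication potentials. We also do not claim that the gap survives small perturbations of all terms at once. The ground spaces are topologically ordered in the sense of (iii), but whether a \emph{stable} phase of this kind exists in one dimension is left open.

\section{Proof of the Main Result}\label{sec:proof}
We first list the properties of the group that the construction uses. For orthogonal projections $P$ and $P'$, let $P\wedge P'$ be the projection onto the intersection of their ranges, and put $c(P,P'):=\norm{PP'-P\wedge P'}$. In a unitary representation, $\Pi_X$ denotes the average over a finite subgroup $X$. It is the projection onto the $X$-invariant vectors.

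\begin{assumption}\label{ass}
Let $\Gamma$ be a group generated by finite subgroups $X_1,\ldots,X_{d-1}$. Let $g\mapsto\bar g$ be a homomorphism onto a finite group $Q$, with kernel $\Gamma_0$. For $1\leq j\leq d$ and nonempty $\alpha\subset\{1,\ldots,d\}$, put
\[
K_j:=\langle X_i:\ i\neq j-1,j\rangle,\qquad K_\alpha:=\bigcap_{j\in\alpha}K_j.
\]
\begin{enumerate}
\item\label{a:loc} (Locality). $X_i$ and $X_j$ commute elementwise if $|i-j|\geq2$.
\item\label{a:int} (Intersections). $K_j\cap K_{j+1}$ commutes elementwise with $X_j$, and $K_{\{1,\ldots,d\}}$ is trivial.
\item\label{a:inj} (Injectivity). The map $g\mapsto\bar g$ is injective on $K_1\cup\cdots\cup K_d$.
\item\label{a:ang} (Angles). There is $\gamma<1/2$ such that $c(\Pi_{X_j},\Pi_{X_{j+1}})\leq\gamma$ for all $j$, in every finite-dimensional unitary representation of $\langle X_j,X_{j+1}\rangle$.
\end{enumerate}
\end{assumption}

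\begin{remark}
The subgroup $X_j$ supplies the moves on the bond $\{j,j+1\}$, and $K_j$ is generated by the moves that do not touch site $j$. Assumption~(\ref{a:loc}) lets us check the labels on neighboring sites only. Assumptions~(\ref{a:int}) and~(\ref{a:inj}) make each move a well-defined two-site operator. Assumption~(\ref{a:ang}) gives the gap.
\end{remark}

\begin{example}[A Folded Cycle]\label{ex}
Let $d\geq4$, $N:=2d-4$, $\F:=\F_q$ and $s_1,s_2\geq1$. Consider square block matrices over $\F[t]$, with blocks indexed by $0,1,\ldots,N,N+1$, of sizes $s_2,1,\ldots,1,s_1$. For $u\neq v$, let $T_{uv}(f)$ be the identity matrix with the block $f$ inserted at position $(u,v)$.

On these indices draw the arrows $u\to u+1$ for $0\leq u\leq N$, and the arrow $N\to1$. This graph is a directed cycle on $1,\ldots,N$, with one arrow entering it and one leaving it. To each arrow assign a finite abelian group,
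\[
U_{u\to u+1}:=\{T_{u,u+1}(f):\ f\text{ a block over }\F\},\qquad U_{N\to1}:=\{T_{N1}(tf):\ f\in\F\}.
\]
Give $u\to u+1$ the \emph{level} $\min\{u,N-u\}+1$, and give $N\to1$ the level $1$. The levels run from $1$ to $d-1$, and they fold the cycle onto the bonds of the chain.

Let $X_j$ be generated by the $U_a$ with $a$ of level $j$, and let $\Gamma$ be generated by all $X_j$. Let $g\mapsto\bar g$ be reduction modulo $t^2$, with image $Q$. Since $g-I$ vanishes in block row $N+1$ and in block column $0$,
\begin{equation}\label{eq:Q}
\#Q\leq q^{2(N+s_1)(N+s_2)}.
\end{equation}
\end{example}

\begin{lemma}\label{lem:group}
For $q>256$, Example~\ref{ex} satisfies Assumption~\ref{ass} with $\gamma=8/\sqrt q$.
\end{lemma}

We now build the chain. Let Assumption~\ref{ass} hold, and let $\pi_1,\ldots,\pi_d$ be unitary representations of $\Gamma$ on spaces $V_1,\ldots,V_d$ of finite dimension $D$. The site spaces are
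\[
\mc H_j:=\ell^2(Q)\otimes V_j,\qquad n=\#Q\cdot D.
\]
We call the first factor the \emph{label}. Fix representatives for the cosets in $Q/\bar K_j$. By (\ref{a:inj}), each $x\in Q$ can be written uniquely as $x=r\bar h$, with $r$ a representative and $h\in K_j$. Define the isometry
\[
W_j(x):V_j\to\mc H_j,\qquad W_j(x)v:=\ket r\otimes\pi_j(h)v.
\]
For a nonempty set $\alpha$, we write $\mc H_\alpha$, $V_\alpha$, $\pi_\alpha$ and $W_\alpha(x)$ for the tensor products over $j\in\alpha$. We omit $\alpha$ if it contains all sites. By (\ref{a:inj}), $\bigcap_{j\in\alpha}\bar K_j=\bar K_\alpha$. Therefore
\begin{equation}\label{eq:W}
W_\alpha(x\bar h)=W_\alpha(x)\pi_\alpha(h)\quad\text{for }h\in K_\alpha,\qquad
W_\alpha(x)^*W_\alpha(x')=0\quad\text{for }x'\notin x\bar K_\alpha.
\end{equation}

For an interval $\beta$ of at least two sites, put $\mc S_\beta:=\sum_{x\in Q}\ran W_\beta(x)$. This is the subspace of $\mc H_\beta$ on which all labels come from a common $x$. Let $\Lambda_j$ be the projection onto $\mc S_{\{j,j+1\}}$, and let $\Gamma_\beta$ be generated by the $X_j$ with $\{j,j+1\}\subset\beta$.

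\begin{lemma}\label{lem:moves}
Let $\beta$ be an interval of at least two sites.
\begin{enumerate}[label=(\alph*)]
\item The $\Lambda_j$ with $\{j,j+1\}\subset\beta$ commute, and their product is the projection onto $\mc S_\beta$.
\item The formula
\begin{equation}\label{eq:rho}
\rho_\beta(g)W_\beta(x):=W_\beta(x\bar g^{-1})\pi_\beta(g)
\end{equation}
defines a unitary representation of $\Gamma_\beta$ on $\mc S_\beta$. If $g\in X_j$ and $\{j,j+1\}\subset\beta$, then $\rho_\beta(g)$ is the restriction of $\rho_{\{j,j+1\}}(g)\otimes I$.
\end{enumerate}
\end{lemma}

The interactions are the two-site orthogonal projections
\begin{equation}\label{eq:phi}
\Phi_{j,j+1}:=I-G_j,\qquad G_j:=\frac1{\#X_j}\sum_{g\in X_j}\rho_{\{j,j+1\}}(g)\,\Lambda_j.
\end{equation}
The next bound holds whatever the representations $\pi_j$ are.

\begin{lemma}\label{lem:gap}
For every interval $\beta$, the operator $H_\beta:=\sum_{\{j,j+1\}\subset\beta}\Phi_{j,j+1}$ has no eigenvalue in $(0,1-2\gamma)$. Moreover, $\norm{[\Phi_{j-1,j},\Phi_{j,j+1}]}\leq\gamma$.
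\end{lemma}

Next we identify the ground space. It inherits the two properties we need from the invariant subspace of $\pi$.

\begin{lemma}\label{lem:ground}
Let $\mc C\subset V$ be the space of $\Gamma$-invariant vectors, and suppose that every $\Gamma_0$-invariant vector lies in $\mc C$. Then
\[
\mc E:\mc C\to\mc H,\qquad\mc E\xi:=(\#Q)^{-1/2}\sum_{x\in Q}W(x)\xi,
\]
is an isometry onto $\ker H$. If $\alpha$ and $\alpha^c$ are nonempty, then:
\begin{enumerate}[label=(\alph*)]
\item for every operator $O$ on $\mc H_\alpha$ there is an operator $\tilde O$ on $V_\alpha$ such that $\mc E^*(O\otimes I)\mc E$ is the compression of $\tilde O\otimes I$ to $\mc C$;
\item $\sigma_\alpha(\mc E\xi)\leq\sigma_\alpha(\xi)$ for all $\xi\in\mc C$.
\end{enumerate}
\end{lemma}

It remains to choose representations of the group in Example~\ref{ex} for which $\mc C$ is a good code. Let $e$ and $k$ be as in the Main Result, let $q\geq d$, and let $M,m\geq1$ be integers. Fix $d$ distinct points of $\F$. The Reed--Solomon code $\mathrm{RS}_r$ consists of the evaluations at these points of the polynomials of degree less than $r$. Let $a_1,\ldots,a_d$ be the columns of a generator matrix of $\mathrm{RS}_e$, and let $z_1,\ldots,z_d$ be the columns of a parity check matrix of $\mathrm{RS}_{e+k}$. Put
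\[
s_1:=eM,\quad s_2:=(d-e-k)M,\quad A_j:=a_j\otimes I_M\in\F^{s_1\times M},\quad Z_j:=z_j\otimes I_M\in\F^{s_2\times M}.
\]
Since $\mathrm{RS}_e\subset\mathrm{RS}_{e+k}$, we have $\sum_jA_jZ_j^T=0$.

Write $\K:=\F_{q^m}=\F[\theta]$ with $\theta\neq0$, and fix a nontrivial additive character $\chi$ of $\K$. Evaluating $g\in\Gamma$ at $t=\theta$ gives a matrix with diagonal blocks of sizes $s_2$, $N$ and $s_1$,
\[
g(\theta)=\begin{pmatrix}I&g_{12}&g_{13}\\0&g_{22}&g_{23}\\0&0&I\end{pmatrix},\qquad g_{22}\in\SL_N(\K).
\]
On $V_j:=\ell^2(\K^{N\times M})$, which has dimension $D=q^{mNM}$, define
\begin{equation}\label{eq:pi}
\pi_j(g)\ket Y:=\chi\big(\tr Z_j^T(g_{12}Y+g_{13}A_j)\big)\,\ket{g_{22}Y+g_{23}A_j}.
\end{equation}
Increasing $m$ enlarges $D$ and leaves $Q$ unchanged. This is why the labels will cost almost nothing.

\begin{lemma}\label{lem:code}
The $\pi_j$ in \eqref{eq:pi} are unitary representations of $\Gamma$, and the following hold.
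\begin{enumerate}[label=(\alph*)]
\item Every $\Gamma_0$-invariant vector of $V$ lies in $\mc C$.
\item $\dim\mc C\geq D^{k-N/M}$, and $\dim\mc C=1$ if $k=0$.
\item If $\xi\in\mc C$ is a unit vector and $\#\alpha\leq e$, the reduced density matrix of $\xi$ on $V_\alpha$ is $D^{-\#\alpha}I$.
\end{enumerate}
\end{lemma}

We can now fix the parameters.

\begin{theorem}\label{thm:main}
Let $d\geq4$, $0<\delta<1$, $e\geq1$, $k\geq0$ and $2e+k\leq d$. Let $q$ be the smallest power of two with $q\geq\max\{d,256/\delta^2\}$. Put $M:=1$ if $k=0$ and $M:=\lceil2N/(\delta k)\rceil$ otherwise, and let $m\geq26dM/\delta$. Then the projections \eqref{eq:phi}, built from Example~\ref{ex} and \eqref{eq:pi}, have properties (i)--(iv) of the Main Result. The smallest admissible $m$ gives the stated bounds on $\log n$, and $n\to\infty$ as $m\to\infty$.
\end{theorem}

\begin{proof}
We have $d\leq N\leq2d$ and $(N+s_1)+(N+s_2)\leq4d+dM\leq5dM$. So \eqref{eq:Q} gives
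\[
\#Q\leq q^{13d^2M^2}\leq q^{\delta mdM/2}\leq D^{\delta/2},\qquad\text{and hence}\qquad D\geq n^{1-\delta/2}.
\]
By Lemma~\ref{lem:group}, Assumption~\ref{ass} holds with $\gamma\leq\delta/2$. By Lemma~\ref{lem:code}(a), Lemma~\ref{lem:ground} applies, so $\ker H=\mc E\mc C$. For $k=0$ this space has dimension one. For $k\geq1$ its dimension is at least $D^{(1-\delta/2)k}\geq n^{(1-\delta)k}$. This proves (ii). In particular $H$ and all $H_\beta$ are frustration-free, and (i) follows from Lemma~\ref{lem:gap}.

Let $1\leq\#\alpha\leq e$. By Lemma~\ref{lem:code}(c), an operator $\tilde O$ on $V_\alpha$ has the same expectation in all unit vectors of $\mc C$. Its compression to $\mc C$ is therefore scalar, and (iii) follows from Lemma~\ref{lem:ground}(a). Lemma~\ref{lem:code}(c) also gives $\sigma_\alpha(\xi)^2=D^{-\#\alpha}$ for unit vectors $\xi\in\mc C$, so (iv) follows from Lemma~\ref{lem:ground}(b).

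Finally, $\log n\leq\frac32mNM\log q$. For the smallest $m$ this is $O(\delta^{-1}d^2M^2\log(d/\delta))$, and $M\leq5d/(\delta k)$ when $k\geq1$.
\end{proof}

\appendix
\section{Proofs for Section~\ref{sec:proof}}\label{app}
We use Jordan's description of two orthogonal projections $P,P'$ on a finite-dimensional space. The space is an orthogonal sum of common eigenspaces and of invariant planes. On each plane, $P$ and $P'$ project onto lines at an angle $\vartheta\in(0,\pi/2)$. There $[P,P']$ has norm $\sin\vartheta\cos\vartheta$, and $(I-P)+(I-P')$ has eigenvalues $1\pm\cos\vartheta$. The number $c=c(P,P')$ is the largest of the cosines, or zero if there are no planes. It follows that $\norm{[P,P']}\leq c$ and, as in \cite{FNW},
\begin{equation}\label{eq:anti}
(I-P)(I-P')+(I-P')(I-P)\geq-c\,\big((I-P)+(I-P')\big).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:group}]
Call two arrows \emph{consecutive} if the head of one is the tail of the other. Since $N\geq4$ is even, the graph has the following properties.
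\begin{itemize}
\item The levels of consecutive arrows differ by exactly one. Two adjacent levels contain at most four consecutive pairs.
\item Each level contains at most three arrows, and at least one of them lies on the cycle.
\item Each arrow is consecutive to at most three others. In a consecutive pair, at least one arrow lies on the cycle.
\item From one vertex to another there is at most one directed path without repeated vertices.
\end{itemize}
If $a$ and $b$ are not consecutive, then $U_a$ and $U_b$ commute. So each $X_j$ is finite and abelian, and (\ref{a:loc}) holds.

\emph{Intersections and injectivity.} The arrows of levels other than $j-1$ and $j$ miss an arrow of the cycle. Hence a path made of them has no repeated vertex. Expanding a product of generators, we see that for $h\in K_j$ the $(u,v)$ block of $h-I$ vanishes unless such a path leads from $u$ to $v$. This path uses $N\to1$ at most once, so $h$ has degree at most one in $t$. This proves (\ref{a:inj}).

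Now let $h\in K_\alpha$, and suppose the $(u,v)$ block of $h-I$ is nonzero. By uniqueness, the path from $u$ to $v$ avoids the levels $j-1$ and $j$ for all $j\in\alpha$ simultaneously. If $\alpha$ contains all sites, there is no such path, so $h=I$. If $\alpha=\{j,j+1\}$, the path avoids the levels $j-1$ and $j+1$. Then no arrow of level $j$ ends at $u$ or starts at $v$. Hence $(h-I)(g-I)=(g-I)(h-I)=0$ for every $g\in U_a$ with $a$ of level $j$. This proves (\ref{a:int}).

\emph{Angles between arrows.} This step is the usual estimate for Heisenberg groups, cf.\ \cite{EJ}. For distinct $u,v,w$,
\begin{equation}\label{eq:comm}
T_{uv}(f)\,T_{vw}(f')=T_{vw}(f')\,T_{uv}(f)\,T_{uw}(ff').
\end{equation}
Let $a=(u\to v)$ and $b=(v\to w)$ be arrows. Suppose $a$ lies on the cycle, so that $f$ is a scalar and $\#U_a=q$. If only $b$ lies on the cycle, exchange their roles in what follows. The elements $T_{uw}(ff')$ form a central subgroup of $\langle U_a,U_b\rangle$, and for any fixed $f\neq0$ all of them are obtained by varying $f'$.

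Decompose a unitary representation according to the characters $\omega$ of this central subgroup. Where $\omega$ is trivial, $\Pi_{U_a}$ and $\Pi_{U_b}$ commute. Where $\omega$ is nontrivial, let $\xi$ be $U_b$-invariant. By \eqref{eq:comm}, $T_{uv}(f)\xi$ is an eigenvector of $U_b$ with character $f'\mapsto\omega(T_{uw}(-ff'))$. These $q$ characters are distinct, so the $q$ vectors are orthogonal. Hence $\norm{\Pi_{U_a}\xi}=q^{-1/2}\norm\xi$. Altogether,
\begin{equation}\label{eq:heis}
c(\Pi_{U_a},\Pi_{U_b})\leq q^{-1/2}.
\end{equation}

\emph{Angles between levels.} Put $P=\Pi_{X_j}$ and $P'=\Pi_{X_{j+1}}$. Let $F$ be the sum of $I-\Pi_{U_a}$ over the arrows of levels $j$ and $j+1$. Expand $F^2$. Pairs of commuting projections contribute nonnegative terms, and consecutive pairs are bounded by \eqref{eq:anti} and \eqref{eq:heis}. Thus
\[
F^2\geq(1-3q^{-1/2})F\geq\tfrac34F.
\]
Since $\ker F=\ran(P\wedge P')$ and each level has at most three arrows,
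\[
(I-P)+(I-P')\geq\tfrac13F\geq\tfrac14(I-P\wedge P').
\]
So every Jordan angle of $P$ and $P'$ has $\cos\vartheta\leq3/4$, and hence $\sin\vartheta\geq1/2$.

On the other hand, $P$ and $P'$ are the products of the $\Pi_{U_a}$ of their levels. At most four pairs of these factors fail to commute, so $\norm{[P,P']}\leq4q^{-1/2}$ by \eqref{eq:heis}. Therefore $\cos\vartheta\leq8q^{-1/2}$, which is (\ref{a:ang}).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moves}]
(a) The projections $\Lambda_j$ and the projection onto $\mc S_\beta$ are diagonal in the labels and act trivially on the $V_j$. So they commute. We must show that if each pair of neighboring labels comes from a common element of $Q$, then all labels do. This is the standard argument for coset geometries with a linear diagram, cf.\ \cite{BC}.

Suppose, by induction, that $x$ gives the labels of $\beta$ up to site $j$, and that $x'$ gives the labels at $j$ and $j+1$. Then $x'=x\bar h$ with $h\in K_j$. By (\ref{a:loc}), $h=h_+h_-$ with $h_+\in\langle X_i:i\geq j+1\rangle$ and $h_-\in\langle X_i:i\leq j-2\rangle$. Now $h_+\in K_i$ for all $i\leq j$, and $h_-\in K_{j+1}$. Hence $x\bar h_+=x'\bar h_-^{-1}$ gives all labels up to site $j+1$.

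(b) By \eqref{eq:W}, $\mc S_\beta$ is the orthogonal sum of the spaces $\ran W_\beta(x)$, one for each coset $x\bar K_\beta$. By (\ref{a:int}), every $g\in\Gamma_\beta$ commutes with every $h\in K_\beta$. So $x\mapsto x\bar g^{-1}$ permutes these cosets, and
\[
W_\beta(x\bar h\bar g^{-1})\pi_\beta(g)=W_\beta(x\bar g^{-1})\pi_\beta(hg)=W_\beta(x\bar g^{-1})\pi_\beta(g)\pi_\beta(h).
\]
Thus \eqref{eq:rho} is consistent with \eqref{eq:W}. The resulting operator permutes the summands isometrically, and it is multiplicative in $g$.

If $g\in X_j$ and $i\neq j,j+1$, then $g\in K_i$, and so $W_i(x\bar g^{-1})\pi_i(g)=W_i(x)$. Hence $\rho_\beta(g)$ changes only the factors $j$ and $j+1$, where it acts as $\rho_{\{j,j+1\}}(g)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
By Lemma~\ref{lem:moves}(b), each $G_j$ with $\{j,j+1\}\subset\beta$ preserves $\mc S_\beta$ and acts there as $\Pi_{X_j}$ in the representation $\rho_\beta$. Being self-adjoint, it also preserves $\mc S_\beta^\perp$.

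Since $G_j\leq\Lambda_j$, Lemma~\ref{lem:moves}(a) gives $H_\beta\geq\sum_j(I-\Lambda_j)\geq I$ on $\mc S_\beta^\perp$. On $\mc S_\beta$, expand $H_\beta^2$. Terms on disjoint bonds commute and have nonnegative products. Terms on adjacent bonds are bounded by (\ref{a:ang}) and \eqref{eq:anti}. This gives $H_\beta^2\geq(1-2\gamma)H_\beta$, and the first claim follows.

For the commutator, take $\beta=\{j-1,j,j+1\}$. On $\mc S_\beta$ its norm is at most $\gamma$, by (\ref{a:ang}). On $\mc S_\beta^\perp$ we have $G_{j-1}G_j=G_{j-1}\Lambda_{j-1}\Lambda_jG_j=0$, and likewise $G_jG_{j-1}=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ground}]
Let $\beta$ be the whole chain. By the previous proof, $\ker H$ consists of the $\rho_\beta(\Gamma)$-invariant vectors of $\mc S_\beta$. Since $K_\beta$ is trivial, the $W(x)$ have mutually orthogonal ranges. So a vector of $\mc S_\beta$ is $\sum_xW(x)\xi_x$ with unique $\xi_x\in V$, and it is invariant exactly when
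\[
\xi_{x\bar g^{-1}}=\pi(g)\xi_x\qquad\text{for all }x\in Q,\ g\in\Gamma.
\]
Taking $g\in\Gamma_0$ shows that $\xi_x\in\mc C$. The condition then says that $\xi_x$ does not depend on $x$. Thus $\mc E$ is an isometry onto $\ker H$.

(a) By \eqref{eq:W} applied to $\alpha^c$, the operator $W(x)^*(O\otimes I)W(x')$ vanishes unless $x'=x\bar h$ with $h\in K_{\alpha^c}$. In that case it equals $W_\alpha(x)^*OW_\alpha(x\bar h)\otimes\pi_{\alpha^c}(h)$. For $\xi\in\mc C$, invariance gives
\[
(I\otimes\pi_{\alpha^c}(h))\xi=(\pi_\alpha(h)^{-1}\otimes I)\xi.
\]
So the claim holds with
\[
\tilde O:=\frac1{\#Q}\sum_{x\in Q}\ \sum_{h\in K_{\alpha^c}}W_\alpha(x)^*\,O\,W_\alpha(x\bar h)\,\pi_\alpha(h)^{-1}.
\]

(b) Let $\varphi$ be a unit vector that is a product across $\alpha$ and $\alpha^c$. Each $W(x)^*\varphi$ is again such a product. Hence, by the Cauchy--Schwarz inequality,
\[
|\langle\varphi,\mc E\xi\rangle|\leq\frac{\sigma_\alpha(\xi)}{\sqrt{\#Q}}\sum_{x\in Q}\norm{W(x)^*\varphi}\leq\sigma_\alpha(\xi)\Big(\sum_{x\in Q}\norm{W(x)^*\varphi}^2\Big)^{1/2}\leq\sigma_\alpha(\xi).
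\]
The maximum of the left-hand side over $\varphi$ is $\sigma_\alpha(\mc E\xi)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
The matrix $g(\theta)$ maps the block column $(Y',Y,A_j)$ to
\[
(Y'+g_{12}Y+g_{13}A_j,\ \ g_{22}Y+g_{23}A_j,\ \ A_j).
\]
Under composition the increments of $Y'$ add, so $\pi_j$ is a representation. It permutes the basis up to phases, so it is unitary. In $\pi=\bigotimes_j\pi_j$ the terms with $g_{13}$ cancel, because $\sum_jA_jZ_j^T=0$. Thus, for $\mathbf Y=(Y_1,\ldots,Y_d)$,
\begin{equation}\label{eq:total}
\pi(g)\ket{\mathbf Y}=\chi\Big(\tr g_{12}\sum_jY_jZ_j^T\Big)\,\ket{(g_{22}Y_j+g_{23}A_j)_j}.
\end{equation}

Each of the $NM$ matrix positions of $\mathbf Y$ gives a word in $\K^d$. Let $\mc Y_r$ be the space of those $\mathbf Y$ for which all these words lie in $\mathrm{RS}_r$, taken over $\K$. Then $\sum_jY_jZ_j^T=0$ exactly on $\mc Y_{e+k}$. The tuples $(g_{23}A_j)_j$, with $g_{23}\in\K^{N\times s_1}$ arbitrary, form $\mc Y_e$.

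Let $\mc C'$ be the space of functions that are supported on $\mc Y_{e+k}$ and are invariant under translations by $\mc Y_e$ and under left multiplication by $\SL_N(\K)$. By \eqref{eq:total}, $\mc C'\subset\mc C$. We will show that every $\Gamma_0$-invariant vector lies in $\mc C'$. This gives (a), and also $\mc C=\mc C'$.

(a) By \eqref{eq:comm}, if $\Gamma$ contains $T_{uv}(f)$ and $T_{vw}(f')$ for distinct $u,v,w$, then it contains $T_{uw}(ff')$. We say that this element is obtained \emph{via} $v$. Below, $f$ denotes an arbitrary block over $\F$, and the position $(0,N+1)$ is excluded.

Starting from the arrows $u\to u+1$, we obtain $T_{uv}(f)$ for all $u<v$. For indices in $\{1,\ldots,N\}$ we then obtain, in this order,
\begin{itemize}
\item $T_{u1}(tf)$ for $1<u<N$, via $N$, the case $u=N$ being a generator;
\item $T_{uv}(tf)$ for distinct $u,v>1$, via $1$;
\item $T_{1v}(tf)$ for $v>1$, via any third index;
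\item $T_{uv}(t^sf)$ for all $u\neq v$ and $s\geq1$, by induction on $s$, via any third index.
\end{itemize}
One more step, via an index in $\{1,\ldots,N\}$, gives $T_{0v}(t^sf)$ and $T_{v,N+1}(t^sf)$ for $1\leq v\leq N$.

For $s\geq2$ all these elements lie in $\Gamma_0$, and the powers $\theta^s$ with $s\geq2$ span $\theta^2\K=\K$ over $\F$. So the evaluation of $\Gamma_0$ at $\theta$ contains the matrices $T_{uv}$ at all these positions, with arbitrary blocks over $\K$. Elementary matrices generate $\SL_N(\K)$. Hence each of $g_{12}$, $g_{22}$ and $g_{23}$ can be given any value by some $g\in\Gamma_0$, with all other blocks equal to those of the identity.

By \eqref{eq:total}, invariance under all $g_{12}$ forces the support into $\mc Y_{e+k}$. The other two blocks give the remaining conditions in the definition of $\mc C'$.

(b) The dimension of $\mc C'$ is the number of orbits of $\SL_N(\K)$ on $\mc Y_{e+k}/\mc Y_e$. This quotient has $D^k$ elements, and the group has at most $q^{mN^2}=D^{N/M}$.

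(c) Write $\mathbf Y=(y,z)$ according to $\alpha$ and $\alpha^c$. The reduced density matrix has the entries $\sum_z\xi(y,z)\overline{\xi(y',z)}$. A nonzero word of $\mathrm{RS}_{e+k}$ has at least $d-e-k+1>e$ nonzero entries. So $(y,z)$ and $(y',z)$ cannot both lie in $\mc Y_{e+k}$ unless $y=y'$, and the matrix is diagonal. By interpolation, the restriction of $\mc Y_e$ to $\alpha$ is surjective. Invariance under $\mc Y_e$ then shows that all diagonal entries are equal.
\end{proof}

\end{document}
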